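# Generic Divergence of the Morita–Eguchi Modification of the Newton Method, and Its Exact Rate

Claude

*Autonomous unpublished manuscript*

Morita and Eguchi raise the order of the Newton method by repeatedly mixing an objective function with its Rao statistic. They assert that the modified functions tend to the Wald quadratic. We prove, after correcting an index in the mixing weights, that for a generic analytic objective this convergence fails on every neighborhood of the maximizer. For every analytic objective with a nondegenerate maximum, the error constant of the $k$-th method is at most $(Ak^\alpha)^{k+1}$, where $\alpha=0.6552\ldots$ is explicit and independent of the dimension. Generically this bound is attained for infinitely many $k$, up to the value of $A$. Here "generic" means: after adding almost any multiple of a sufficiently high power of a linear form.

## 1. Introduction

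Suppose that $f$ is real-analytic near $x^*\in\mathbb R^d$, with $\nabla f(x^*)=0$ and negative-definite Hessian $H_f(x^*)$. Put

$$\varphi(f)=\tfrac12\,{}^t\nabla f\,H_f^{-1}\nabla f,\qquad q(x)=\tfrac12\,{}^t(x-x^*)H_f(x^*)(x-x^*).$$

When $f$ is a log-likelihood, $-2\varphi(f)$ is the Rao statistic and $-2q$ is the Wald statistic. One Newton step maximizes $q$, but $q$ depends on the unknown $x^*$. Morita and Eguchi [10] proposed to approach it by the computable sequence

$$f_0=f,\qquad f_k=(1-c_k)f_{k-1}+c_k\varphi(f_{k-1}),\qquad c_k=\frac2{k(k+1)}.\tag{1.1}$$

The weight printed in [10] for $k\ge2$ is $c_{k+1}$. This is a slip of the index; see the Remark in Section 2.

The Newton map $\mathcal N_k(x)=x-H_{f_k}^{-1}(x)\nabla f_k(x)$ has order at least $k+2$. Its error constant is

$$E_k=\limsup_{x\to x^*}\frac{\|\mathcal N_k(x)-x^*\|}{\|x-x^*\|^{k+2}}.$$

It is asserted in [10] that these constants are at most $1$, and that $f_k$ tends to the Wald statistic, which in the present normalization means $f_k\to q$. The argument given there shows that each Taylor coefficient converges. It does not control $f_k$ on a neighborhood independent of $k$.

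A similar construction in one variable does behave well as the order grows. Gerlach [5] accelerates the Newton method by modifying the function recursively, and Kalantari and Gerlach [6] identify the resulting methods with the classical family of König. For a polynomial, the basins of that family fill out the Voronoi cells of the roots [4]. More recent work, on convexified Taylor models [1] and on power transformations [15], concerns methods of a fixed order. We know of no earlier estimate for (1.1) as $k\to\infty$.

Define

$$\xi_0=\Big(\frac{3+\sqrt{33}}2\Big)^{1/2}=2.0910\ldots,\qquad \alpha=\log_3\frac{(3\xi_0-1)(\xi_0+1)}{(3\xi_0+1)(\xi_0-1)}=0.6552\ldots.$$

We say that *the modification converges* if there is a real neighborhood of $x^*$ on which every $f_k$ is analytic with nonsingular Hessian, and on which $f_k\to q$ pointwise.

**THEOREM.** *Let $f$ be as above.*

(a) *There is a constant $A$ such that, for every $k\ge1$, the function $f_k$ is analytic with negative-definite Hessian on the ball $\|x-x^*\|\le(Ak^\alpha)^{-1}$, and on this ball*

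$$\|\mathcal N_k(x)-x^*\|\le(Ak^\alpha)^{k+1}\|x-x^*\|^{k+2}.$$

(b) *The modification converges if and only if $\sup_kE_k^{1/k}<\infty$. In that case $f_k\to q$ uniformly on a complex neighborhood of $x^*$.*

(c) *There is an absolute constant $N_0$ with the following property. Let $N\ge N_0$ be an integer and let $\ell\ne0$ be a linear form. For almost every $s\in\mathbb R$, the objective $f(x)-s\,\ell(x-x^*)^{N+2}$ satisfies*

$$0<\limsup_{k\to\infty}\frac{E_k^{1/k}}{k^\alpha}<\infty,\tag{1.2}$$

*and its modification does not converge. Both conclusions also hold for the function $-x^2/2-x^{N+2}$ of one variable.*

For even $N$ and $s>0$, the perturbation in (c) preserves concavity and the maximizer. Divergence therefore occurs under all the assumptions of [10].

The proof occupies Section 2. Section 3 exhibits a location model in which divergence has probability one, and Section 4 comments on the mechanism and on what remains open.

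## 2. Proof of Theorem

The recursion commutes with affine changes of variable and with multiplication of $f$ by a nonzero constant. These operations change $E_k$ by a factor between $C^{-k}$ and $C^k$. Also, $f_1$ does not depend on $f(x^*)$. After reversing the sign we may therefore assume

$$x^*=0,\qquad q=\tfrac12\|x\|^2,\qquad f_k=q+h_k,\qquad h_0=O(\|x\|^3).$$

A homogeneous polynomial $P$ of degree $n+2$ is said to have *level* $n$. Let $|P|$ be the sum of the absolute values of its coefficients, and put $\|P\|=n^{13}|P|$. The part of $h_k$ of level $n$ is written $h_{k,n}$, and likewise for other series. The positive constants $C,c$ may change from line to line. In Propositions 1–5 they depend only on $d$, and complex coefficients are allowed.

Put $w(h)=\nabla h-H_hx$, so that $w(P)=-n\nabla P$ at level $n$. Since $x+\nabla h=(I+H_h)x+w(h)$, we have

$$h_k=L_kh_{k-1}+c_kR(h_{k-1}),\tag{2.1}$$

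where

$$L_kh=(1-c_k)h+c_k\big(\langle x,\nabla h\rangle-\tfrac12{}^txH_hx\big),\qquad R(h)=\tfrac12{}^tw(h)(I+H_h)^{-1}w(h).$$

The operator $L_k$ multiplies level $n$ by

$$\lambda_k(n)=1-\frac{n(n+1)}{k(k+1)}.$$

We shall use the bounds

$$|\lambda_k(n)|\le n^2/k^2\quad(n\ge k),\qquad|\lambda_k(n)|\ge\max\{2,\,n^2/(4k^2)\}\quad(n\ge2k).\tag{2.2}$$

Further, $R(h)=\sum_{r\ge2}R_r(h,\dots,h)$ with

$$R_r(P_1,\dots,P_r)=\tfrac{(-1)^r}2\,{}^tw(P_1)H_{P_2}\cdots H_{P_{r-1}}w(P_r).$$

If $P_i$ has level $n_i$, this polynomial has level $\sum n_i$, and $|R_r(P_1,\dots,P_r)|\le C^r\prod n_i^2|P_i|$.

As $\lambda_k(k)=0$, induction shows that $h_k$ contains only levels $n>k$. Put $a_k=h_{k,k+1}$. Then

$$\mathcal N_k(x)=-(I+H_{h_k})^{-1}w(h_k)=(k+1)\nabla a_k(x)+O(\|x\|^{k+3}).\tag{2.3}$$

Hence $E_k$, $|a_k|$ and $\max_{\|x\|=1}|a_k(x)|$ agree up to factors $C^k$.

**REMARK.** The condition $\lambda_k(k)=0$ determines $c_k$. Thus (1.1) has the only weights that give order $k+2$ for all $k$ and $f$, and they are the weights supplied by Proposition 2 of [10]. With the printed weights, the quartic term of $x^2/2+x^4$ is never removed.

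We repeatedly use the method of majorants in the following form. If $X_n\ge0$ and

$$X_n\le A_0^n+\sum_{r\ge2}C^r\sum_{n_1+\dots+n_r=n}X_{n_1}\cdots X_{n_r}\qquad(n\ge1),\tag{2.4}$$

then $X_n\le A^n$, with $A$ depending only on $A_0$ and $C$. This follows by applying the implicit function theorem to the generating function of the case of equality.

Our first aim is to remove $R_2$ from (2.1) by a change of unknown, as in the normal form method of Poincaré and of Shatah [13]. For positive integers $a,b$, define $B_k(a,b)$ for $0\le k<\min(a,b)$ by

$$\lambda_k(a+b)B_{k-1}(a,b)+c_k=\lambda_k(a)\lambda_k(b)B_k(a,b)\qquad(1\le k\le\min(a,b)).\tag{2.5}$$

The right side is read as zero at $k=\min(a,b)$. Solving (2.5) gives alternating sums whose terms can be exponentially large. They cancel almost completely.

**PROPOSITION 1.** $|B_k(a,b)|\le C\min(a,b)^9/(a+b)^2$.

**PROOF.** Let $a\le b$ and $n=a+b$. Write (2.5) as

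$$B_{k-1}=\varepsilon_k+\rho_kB_k,\qquad\varepsilon_k=-\frac{c_k}{\lambda_k(n)},\qquad\rho_k=\frac{\lambda_k(a)\lambda_k(b)}{\lambda_k(n)}.\tag{2.6}$$

Here $0<\varepsilon_k\le3/n^2$ and $\rho_k\le0$. With $u=k(k+1)$,

$$|\rho_k|=\frac{a(a+1)-u}{u}\cdot\frac{b(b+1)-u}{n(n+1)-u},$$

which decreases in $k$ and vanishes at $k=a$. If $|\rho_{k+1}|\le1$, solving (2.6) downward gives $|B_k|\le3a/n^2$. Otherwise, solving it upward gives $|B_k|\le|B_0|+3a/n^2$. It remains to bound $B_0$.

In Pochhammer notation,

$$M_k(n):=\prod_{j=1}^k\lambda_j(n)=\frac{(1-n)_k(n+2)_k}{k!\,(k+1)!}.$$

Substitution in $B_0=\sum_{j=1}^a\varepsilon_j\rho_1\cdots\rho_{j-1}$ yields

$$B_0=\frac{2F}{(n-1)(n+2)},\qquad F={}_4F_3\Big({1-a,\ a+2,\ 1-b,\ b+2\atop2,\ n+3,\ 2-n};1\Big).$$

We show that $|F|\le Ca^9$. If $a=1$ then $F=1$, so let $a\ge2$.

The number $F$ is the value $\mathcal R_{a-1}(b-1)$ of the Racah polynomial

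$$\mathcal R_i(j)={}_4F_3\Big({-i,\ i+3,\ -j,\ j+3\atop2,\ n+3,\ 2-n};1\Big),\qquad0\le i,j\le n-2,$$

whose parameters are $(1,1,1-n,n+1)$. For these parameters the orthogonality relation [8, §9.2] gives

$$\sum_{j=0}^{n-2}W_j\mathcal R_i(j)^2=\frac1{W_i}\sum_{j=0}^{n-2}W_j,\qquad W_j=\frac{(j+1)(j+2)(2j+3)}6\cdot\frac{(n+2+j)(n-1-j)}{(n+2)(n-1)}.$$

Since $1/n\le W_j\le n^3$, we get $|F|\le n^3$. This suffices when $n\le a^3$.

Let $n>a^3$. The series $F$ is terminating and balanced, so Whipple's transformation [3, Theorem 3.3.3] gives

$$F=(-1)^{a-1}\prod_{i=0}^{a-2}\frac{n+a-i}{n-2-i}\cdot{}_4F_3\Big({1-a,\ a+2,\ n+b+2,\ a+1\atop n+3,\ 2,\ n+2};1\Big).$$

The product is at most $(1+(a+2)/b)^a\le C$. In the series, the ratio of term $i+1$ to term $i$ has modulus at most $8a^3/(n(i+1)^2)\le8/(i+1)^2$. Hence $|F|\le C$. □

For $P,P'$ of levels $a,b>k$, put $\mathcal B_k(P,P')=B_k(a,b)R_2(P,P')$. Put $\mathcal B_k=0$ on other pairs of levels, and extend bilinearly. Define

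$$y_k=h_k-\mathcal B_k(h_k,h_k),\qquad z_{k,n}=y_{k,n}/M_k(n)\quad(0\le k<n).$$

Note that $y_{k,k+1}=a_k$.

Call a family of series $\sum_{r\ge1}S_{k,r}(u,\dots,u)$ *tame* if each $S_{k,r}$ is $r$-linear, adds levels, and satisfies $\|S_{k,r}(P_1,\dots,P_r)\|\le C^r\prod\|P_i\|$ uniformly in $k$. By comparison with the scalar series $\sum C^rX^r$, compositions of tame series are tame. So is the inverse of a tame series whose linear part is the identity.

**PROPOSITION 2.** *The series $h_k$ is a tame series in $y_k$. There are symmetric $r$-linear maps $T_{k,r}$, adding levels and of norm at most $C^r$, such that for $1\le k<n$*

$$z_{k,n}-z_{k-1,n}=\sum_{r\ge3}\ \sum_{\substack{n_1+\dots+n_r=n\\n_i\ge k}}\frac{\prod_iM_{k-1}(n_i)}{M_{k-1}(n)}\,T_{k,r}(z_{k-1,n_1},\dots,z_{k-1,n_r}).\tag{2.7}$$

*The cubic term is given by*

$$L_kT_{k,3}(y,y,y)=c_kR_3(y,y,y)-2\mathcal B_k\big(L_ky,\,c_kR_2(y,y)\big).\tag{2.8}$$

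**PROOF.** Proposition 1 gives $|\mathcal B_k(P,P')|\le C\min(a,b)^{11}|P||P'|$. Thus $\mathcal B_k$ is tame, and the first assertion follows by inversion.

Let $\mu$ multiply level $n\ge k$ by $n^2/k^2$. By (2.2), the bound on $R_r$ and the inequality $\sum n_i\le r\prod n_i$, the series $\mu^{-1}h_k$ is tame in $h_{k-1}$. The map $\mu^{-1}\mathcal B_k(\mu P,\mu P')$ is also tame, because the additional factor is at most $\min(a,b)^2$. Consequently $\mu^{-1}y_k$ is tame in $y_{k-1}$.

Now

$$y_k-L_ky_{k-1}=c_kR(h_{k-1})-\mathcal B_k(h_k,h_k)+L_k\mathcal B_{k-1}(h_{k-1},h_{k-1}).$$

The quadratic part of the right side vanishes by (2.5), and the cubic part is the right side of (2.8). All surviving terms have level $n\ge3k$, where $|\lambda_k(n)|\ge n^2/(4k^2)$. Division by $M_k(n)$ gives (2.7). □

We next estimate the coefficients in (2.7). For $\xi\ge1$ put

$$\Lambda(\xi)=(\xi+1)\log(\xi+1)-(\xi-1)\log(\xi-1).$$

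Stirling's formula gives, uniformly for $n\ge k\ge1$,

$$(-1)^{k-1}M_{k-1}(n)=\frac{k\,(n+k)!}{n(n+1)(n-k)!\,k!^2}\asymp\frac1{n^2}\Big(\frac{n+k}{n-k+1}\Big)^{1/2}e^{k\Lambda(n/k)}.\tag{2.9}$$

The square root lies between $1$ and $\sqrt{2k}$, and $n^2/\prod n_i^2\le r^2k^{2-2r}$. With $\xi_i=n_i/k$ and $\sigma=\sum\xi_i$, we obtain for $r\ge3$

$$\Big|\frac{\prod_iM_{k-1}(n_i)}{M_{k-1}(n)}\Big|\le\frac{C^r}{k^2}\exp\Big(k\sum_i\Lambda(\xi_i)-k\Lambda(\sigma)\Big).\tag{2.10}$$

If level $n$ is measured in units of $n^{\alpha n}$, the exponential becomes $e^{-k\Delta}$, where

$$\Delta(\xi_1,\dots,\xi_r)=\Theta(\sigma)-\sum_i\Theta(\xi_i),\qquad\Theta(\xi)=\Lambda(\xi)+\alpha\xi\log\xi.$$

Put also $V(\xi)=\Theta(\xi)/\xi$ and $\eta(\xi)=\xi^{-1}\log(\xi^2-1)$. The next proposition explains the value of $\alpha$.

**PROPOSITION 3.** *Let $r\ge3$ and $\xi_1,\dots,\xi_r\ge1$. For each sufficiently small $\delta>0$ there is $c>0$ such that:*

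(i) *if $r=3$ and $\max_i|\xi_i-\xi_0|\le\delta$, then $\Delta\ge c\sum_i(\xi_i-\xi_0)^2$;*

(ii) *in every other case, $\Delta\ge c(\sigma-\max_i\xi_i)$.*

*Moreover $\Delta(\xi_0,\xi_0,\xi_0)=0$, and $V(\xi)<V(\sigma)$ whenever $\sigma\ge7$ and $1\le\xi<\sigma$.*

**PROOF.** We have

$$V(\xi)=\log\frac{\xi+1}{\xi-1}+\eta(\xi)+\alpha\log\xi,\qquad\xi V'(\xi)=\alpha-\eta(\xi).$$

It follows that

$$\frac d{d\xi}\big(V(3\xi)-V(\xi)\big)=\frac1{3\xi^2}\log\frac{(\xi^2-1)^3}{9\xi^2-1}.$$

Since $(\xi^2-1)^3-(9\xi^2-1)=\xi^2(\xi^4-3\xi^2-6)$, the function $V(3\xi)-V(\xi)$ has a unique minimum, which is nondegenerate and lies at $\xi_0$. There $\eta(3\xi_0)=\eta(\xi_0)$, and the definition of $\alpha$ makes the minimum value zero.

The function $\xi^2\eta'(\xi)=2\xi^2/(\xi^2-1)-\log(\xi^2-1)$ is decreasing, so $\eta$ first increases and then decreases. Direct evaluation gives

$$\eta(2.4)=0.6501\ldots,\quad\eta(2.5)=0.663\ldots,\quad\eta(5)=0.635\ldots,\quad V(2.4)=2.1110\ldots,\quad V(7)=2.115\ldots.$$

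Thus $V$ increases up to a point of $(2.4,2.5)$, decreases from there to a point below $5$, and increases afterwards. Its local maximum is at most $V(2.4)+0.1\cdot0.006/2.4<V(7)$. This proves the last assertion.

Suppose $\sigma\ge7$. In $\Delta=\sum\xi_i(V(\sigma)-V(\xi_i))$ every term is positive, and all $\xi_i$ except a largest one are at most $\sigma/2$. The function $V(\sigma)-\max_{[1,\sigma/2]}V$ is continuous and positive, and tends to $\alpha\log2$ at infinity. This gives (ii) for $\sigma\ge7$.

Suppose $\sigma\le7$. Then $r\le7$, $\xi_i\le5$ and $\sigma/r\le7/3$. The function $\Theta''(\xi)=\alpha/\xi-2/(\xi^2-1)$ changes sign once, from negative to positive, at a point greater than $3$. Also

$$\Theta'(5)-\Theta'(7/3)=\alpha\log(15/7)-\log(5/3)<0.$$

Therefore the tangent to $\Theta$ at any point of $(1,7/3]$ lies strictly above $\Theta$ on the rest of $[1,5]$. Hence

$$\sum_i\Theta(\xi_i)\le r\Theta(\sigma/r)=\sigma V(\sigma/r)\le\sigma V(\sigma/3)\le\sigma V(\sigma),$$

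the first step being trivial if $\sigma=r$. Equality throughout requires $r=3$ and $\xi_1=\xi_2=\xi_3=\xi_0$. Compactness now gives (ii).

Finally, for $r=3$,

$$\Delta=\sigma\big(V(\sigma)-V(\sigma/3)\big)+\Big(3\Theta(\sigma/3)-\sum_i\Theta(\xi_i)\Big).$$

The nondegeneracy of the minimum above and $\Theta''(\xi_0)<0$ give (i). □

**PROPOSITION 4.** *If $|h_{0,n}|\le A_0^n$ for all $n$, then $\|h_{K,n}\|\le(AK^\alpha)^n$ for all $K,n\ge1$, where $A$ depends only on $A_0$ and $d$.*

**PROOF.** Fix $K$. For real $n\ge1$ define

$$\frac{\log\omega(n)}n=\begin{cases}\alpha\log n,&n\le7K,\\[2pt]\alpha\log K+V(7)-\dfrac{\Lambda(n/K)}{n/K},&n\ge7K.\end{cases}$$

This function is continuous and increasing, and $1\le\omega(n)\le(CK^\alpha)^n$. For $k\le K$ put

$$\widetilde V(\xi)=\frac{\Lambda(\xi)}\xi+\frac{\log\omega(k\xi)}{k\xi}-\alpha\log k.$$

Then $\widetilde V=V$ on $[1,7K/k]$. Beyond this interval $\xi\widetilde V'(\xi)=\eta(k\xi/K)-\eta(\xi)\ge0$, since $\eta$ decreases on $[7,\infty)$.

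We claim that $\sum\xi_i\widetilde V(\xi_i)\le\sigma\widetilde V(\sigma)$ for $r\ge3$. For $\sigma\le7K/k$ this is the inequality $\Delta\ge0$. For larger $\sigma$ it holds because $\widetilde V(\sigma)=\max_{[1,\sigma]}\widetilde V$, by the last assertion of Proposition 3. Equivalently,

$$\prod_i\omega(n_i)e^{k\Lambda(n_i/k)}\le\omega(n)e^{k\Lambda(n/k)}.$$

Sum (2.7) over $k$, using (2.10) and $\sum k^{-2}<\infty$. The numbers

$$X_n=\max_{k\le K,\ k<n}\|z_{k,n}\|/\omega(n)$$

then satisfy (2.4), with constants independent of $K$. Since $\Lambda(\xi)/\xi$ is bounded, (2.9) gives $|M_K(n)|\le C^n$. Hence $\|y_{K,n}\|\le(AK^\alpha)^n$. As $h_K$ is tame in $y_K$, the same bound holds for $h_K$ with a larger $A$. □

For the lower bound we must show that the terms with $\Delta$ close to zero cannot all cancel. We choose a level at which the coefficients are extremal, and produce a larger coefficient at about three times that level.

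**PROPOSITION 5.** *There is $N_0$ such that, if $d=1$, $N\ge N_0$ and $h_0=x^{N+2}$, then $\limsup_k|a_k|^{1/k}/k^\alpha>0$.*

**PROOF.** Only levels divisible by $N$ occur, and $y_0$ has only the levels $N$ and $2N$. Put

$$Z_{k,n}=\|z_{k,n}\|n^{-\alpha n},\qquad Z_n=Z_{n-1,n}.$$

By (2.7), $z_{k-1,n}=z_{n-1,n}$ whenever $k\le n<3k$.

We have $a_{n-1}=M_{n-1}(n)z_{n-1,n}$ and $|M_{n-1}(n)|=\binom{2n}n/(n+1)\ge1$. So it suffices to derive a contradiction from $Z_n^{1/n}\to0$. Under that assumption, since $Z_N>0$, there are $A>0$ and $m\ge N$ such that

$$Z_n\le A^ne^{\sqrt n}\quad\text{for all }n,\qquad Z_m=A^me^{\sqrt m}.\tag{2.11}$$

All other constants in this proof are independent of $N$, $m$ and $A$.

Fix a small $\delta\le0.1$. Call a term of (2.7) *resonant* if it falls under case (i) of Proposition 3. In a resonant term $n_i<3k$ and $n\le7k$. By (2.10), the norm of any term, divided by $n^{\alpha n}$, is at most

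$$C^rk^{-2}e^{-k\Delta}\prod_iZ_{k-1,n_i}.\tag{2.12}$$

*Step 1: the nonresonant terms.* We prove two statements together by induction on $n$, for $N$ large:

$$Z_{k,n}\le A^ne^{\sqrt n+3\sqrt k}\qquad(0\le k<n),\tag{2.13}$$

$$\text{the sum of (2.12) over all nonresonant terms of level }n\text{ and all }k\text{ is at most }\tfrac12A^ne^{\sqrt n}.\tag{2.14}$$

For $n<3N$ all terms of (2.7) vanish, and (2.11) applies. Let $n\ge3N$, so that $z_{0,n}=0$.

In a nonresonant term, single out a largest $n_i$, and let $\prod'$ and $\sum'$ run over the other indices. Then $3r\sqrt k\le6\sum'\sqrt{n_i}$. By Proposition 3(ii) and the induction hypothesis, (2.12) is at most

$$C^rk^{-2}A^ne^{\sqrt n}\,{\prod}'e^{7\sqrt{n_i}-cn_i}.$$

The total is at most

$$2A^ne^{\sqrt n}\sum_{r\ge3}rC^r\Big(\sum_{l\ge N}e^{7\sqrt l-cl}\Big)^{r-1},$$

which proves (2.14) for large $N$.

Resonant terms occur at steps up to $k$ only if $n\le7k$. There are at most $n^3$ of them, and by (2.11) each contributes at most $CA^ne^{\sqrt{3n}}$. For $3N\le n\le7k$ and $N$ large,

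$$\sqrt{3n}\le\sqrt n+2\sqrt k,\qquad Cn^3\le\tfrac12e^{\sqrt k}.$$

Together with (2.14), this proves (2.13).

*Step 2: the resonant coefficient.* Put $t=\xi_0^2$. Let $(n_1,n_2,n_3)$ be resonant at step $k$, and consider (2.6) with $a=n_1$ and $b=n_2+n_3$. For $\delta$ small and $k$ large, $|\rho_k|$ is close to

$$(t-1)(4t-1)/(9t-1)>1.4.$$

Hence $|\rho_j|\ge1.2$ for all $j\le k$. The numbers $\widetilde B_j=\varepsilon_j/(1-\rho_j)$ satisfy

$$B_j-\widetilde B_j=(B_{j-1}-\widetilde B_j)/\rho_j,\qquad\widetilde B_j-\widetilde B_{j-1}=O(k^{-3})\qquad(k/2\le j\le k).$$

Iterate from $j=\lceil k/2\rceil$, where Proposition 1 gives a polynomial bound. With $\xi'=\xi_2+\xi_3$, the result is

$$B_k(a,b)=\widetilde B_k+O(k^{-3})=\frac2{k^2\,\xi_1\xi'(\xi_1\xi'+2)}+O(k^{-3}).$$

Let $e_l=x^{l+2}/l^2$. For $r=2,3$ and levels $l_i\ge k$ with sum $l$,

$$R_r(e_{l_1},\dots,e_{l_r})=\tfrac{(-1)^r}2\,l^2\,(1+O(1/k))\,e_l.$$

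Thus (2.8) gives $T_{k,3}(e_{n_1},e_{n_2},e_{n_3})=(\tau(\xi_1,\xi_2,\xi_3)+O(1/k))e_n$, where $\tau$ is the symmetrization of

$$\frac{\sigma^2}{1-\sigma^2}\Big(\frac{2(\xi_1^2-1)\xi'}{\xi_1(\xi_1\xi'+2)}-1\Big).$$

In particular,

$$\tau(\xi_0,\xi_0,\xi_0)=\frac{9t(t-3)}{(1-9t)(t+1)}\ne0.$$

Write

$$z_{n-1,n}=A^nn^{\alpha n-13}e^{\sqrt n}\zeta_n\,x^{n+2},$$

so that $|\zeta_n|\le1$ and $|\zeta_m|=1$. In a cubic term the signs $(-1)^{k-1}$ of (2.9) cancel, since there are four of them. By Stirling's formula, a resonant term equals $A^nn^{\alpha n-13}x^{n+2}$ times

$$k^{-26}\big(\psi(\xi_1,\xi_2,\xi_3)+O(1/k)\big)e^{-k\Delta}\prod_{i=1}^3e^{\sqrt{n_i}}\zeta_{n_i}.\tag{2.15}$$

Here $\psi$ is a fixed smooth real function, without zeros when $\delta$ is small.

*Step 3: summation over $k$.* Let $D=\lfloor m^{0.51}\rfloor$. For $|J|\le3D$, let $S_J$ be the sum of (2.15) over all $k$ and all resonant terms of level $n=3m+J$. Write $n_i=m+j_i$.

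Consider first triples with all $|j_i|\le D$. The function $k\Delta(n_1/k,n_2/k,n_3/k)$ is smooth and homogeneous of degree one in $(k,n_1,n_2,n_3)$. By Proposition 3(i), as a function of real $k$ it has a nondegenerate minimum near $m/\xi_0$, and the values $|k-m/\xi_0|>m^{0.6}$ contribute negligibly.

Let $\Gamma(n_1,n_2,n_3)$ be the minimum value. Near the diagonal it is smooth, symmetric, homogeneous of degree one and comparable to $\sum(n_i-n/3)^2/n$. Hence, for a constant $\kappa>0$ and a fixed cubic form $\Gamma_3$,

$$\Gamma=\frac\kappa m\Big(\sum_ij_i^2-\frac{J^2}3\Big)+\frac{\Gamma_3(j_1,j_2,j_3)}{m^2}+O(D^4/m^3).$$

The Euler–Maclaurin formula and Laplace's method give, uniformly in these triples,

$$\sum_kk^{-26}\big(\psi+O(1/k)\big)e^{-k\Delta}=m^{-51/2}\big(\psi_1(n_1/m,n_2/m,n_3/m)+O(1/m)\big)e^{-\Gamma},$$

with $\psi_1$ smooth and $b_0:=\psi_1(1,1,1)\ne0$. By Taylor expansion, the right side is

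$$b_0m^{-51/2}\exp\Big(\frac{\kappa J^2}{3m}-\frac\kappa m\sum_ij_i^2\Big)\big(1+P(j/D)+O(m^{-0.9})\big).$$

Here $j=(j_1,j_2,j_3)$, and $P$ is a polynomial of degree at most three whose coefficients are $O(D/m+D^3/m^2)=O(m^{-0.4})$.

For the remaining triples, Proposition 3(i) gives

$$k\Delta+\frac{\kappa J^2}{3m}\ge\frac cm\sum_ij_i^2,$$

while $\sqrt{n_i}-\sqrt m\le|j_i|/\sqrt m$. After division by $e^{3\sqrt m+\kappa J^2/(3m)}$, each of these $O(m^3)$ terms is therefore $O(e^{-cm^{0.02}})$.

Put

$$\beta_l=\zeta_{m+l}\exp\big(\sqrt{m+l}-\sqrt m-\kappa l^2/m\big)\qquad(|l|\le D),$$

and $\beta_l=0$ otherwise. We have shown that $S_J=b_0m^{-51/2}e^{3\sqrt m+\kappa J^2/(3m)}U_J$, where

$$U_J=\sum_{j_1+j_2+j_3=J}\big(1+P(j/D)+O(m^{-0.9})\big)\beta_{j_1}\beta_{j_2}\beta_{j_3}+O(e^{-m^{0.01}}).\tag{2.16}$$

*Step 4: absence of cancellation.* Let $\hat\beta(\theta)=\sum_l\beta_le^{il\theta}$ and $X=\|\hat\beta\|_{L^6}^3$, with normalized measure on the circle. Since $|\beta_0|=1$, we have $X\ge\|\beta\|_{\ell^2}^3\ge1$. We estimate the parts of (2.16) in $\ell^2$ over $|J|\le3D$.

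The part coming from $1$ is the sequence of Fourier coefficients of $\hat\beta^3$. Its norm is exactly $X$.

Each monomial of $P$ gives the Fourier coefficients of a product of three functions $D^{-\nu}\hat\beta^{(\nu)}$. Bernstein's inequality for trigonometric polynomials states that $\|\hat\beta^{(\nu)}\|_{L^6}\le D^\nu\|\hat\beta\|_{L^6}$. By Hölder's inequality, this part has norm $O(m^{-0.4})X$.

By Young's inequality, the part coming from $O(m^{-0.9})$ has norm at most

$$Cm^{-0.9}\|\beta\|_{\ell^1}^2\|\beta\|_{\ell^2}\le Cm^{-0.9}(2D+1)X.$$

The last term of (2.16) has norm $o(1)$. Hence $\|U\|_{\ell^2}\ge1/2$ for large $m$, and some $J$ satisfies $|U_J|\ge cD^{-1/2}$. For this $J$ we have $|S_J|\ge m^{-26}e^{3\sqrt m}$.

The level $n=3m+J$ satisfies $2N<n\le4m$, so $z_{0,n}=0$. Summing (2.7) over $k$ and using (2.14), we obtain

$$Z_n\ge A^n\big(m^{-26}e^{3\sqrt m}-\tfrac12e^{\sqrt n}\big)>A^ne^{\sqrt n}$$

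as soon as $m\ge N$ exceeds an absolute constant. This contradicts (2.11). □

Large Taylor coefficients do not by themselves exclude convergence on a real neighborhood. We exclude it by a maximum principle, applied both to $f_k$ and to its Legendre transform. The barrier is a form of the kernel in Widder's inversion of the Stieltjes transform [14, Chapter VIII].

**PROPOSITION 6.** *The modification converges if and only if $\sup_{k\ge1}|a_k|^{1/k}<\infty$. In that case $h_k\to0$ uniformly on a complex neighborhood of $0$.*

**PROOF.** Suppose that the modification converges. After a dilation we may assume that it does so on $\|x\|<3$. The Hessians are nonsingular there and equal $I$ at $0$, so they are positive definite. The $f_k$ are thus convex, and they converge uniformly on $\|x\|\le2$.

For large $k$ and $\|p\|\le1$, the maximum

$$g_k(p)=\max_{\|x\|\le2}\big(\langle p,x\rangle-f_k(x)\big)$$

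is attained in the interior. So $g_k$ is analytic, $g_k\to q$ uniformly, and $g_k=q-a_k+O(\|p\|^{k+4})$.

Convexity gives $R(h_{k-1})\ge0$, and hence $h_k\ge L_kh_{k-1}$ by (2.1). Next, at $x=\nabla g_{k-1}(p)$ we have

$$f_{k-1}(x)=\langle p,x\rangle-g_{k-1}(p),\qquad\varphi(f_{k-1})(x)=\tfrac12{}^tpH_{g_{k-1}}(p)p.$$

It follows that

$$g_k(p)\ge\langle p,x\rangle-f_k(x)=L_kg_{k-1}(p).$$

Fix a unit vector $e$, and let $u_k(r)$ denote either $h_k(re)$ or $(g_k-q)(re)$ for $0\le r\le1$. Since $L_kq=q$, in both cases $u_k(0)=0$, $u_k\to0$ uniformly, and

$$u_k\ge L_ku_{k-1}=(1-c_k)u_{k-1}+c_k\big(ru_{k-1}'-\tfrac12r^2u_{k-1}''\big).$$

Consider

$$v_k(r)=\frac{(2k+2)!}{k!\,(k+1)!}\,\frac{r^{k+3}}{(1+r)^{2k+3}}.$$

Its Taylor series is $\sum_{n>k}(-1)^{n-1}n(n+1)M_k(n)r^{n+2}$, so $v_k=L_kv_{k-1}$. Also $v_0(1)=1/4$ and $v_k(1)/v_{k-1}(1)=(2k+1)/(2k)$. For large $k$, therefore, $u_k-v_k$ is zero at $r=0$ and negative at $r=1$.

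Put $m_k=\max_{[0,1]}(u_k-v_k)\ge0$. If $m_{k-1}>0$, it is attained at an interior point, and evaluation at that point gives $m_k\ge(1-c_k)m_{k-1}$. But $m_k\to0$ and $\prod_{k\ge2}(1-c_k)>0$. Hence $m_k=0$ for all large $k$. Dividing $u_k\le v_k$ by $r^{k+3}$ and letting $r\to0$, for both choices of $u_k$, gives

$$|a_k(e)|\le\frac{(2k+2)!}{k!\,(k+1)!}\le(k+1)4^{k+1}.$$

This proves the necessity.

Conversely, suppose that $|a_k|^{1/k}$ is bounded. Solving (2.1) downward from step $n-1$ gives

$$h_{k,n}=\frac{M_k(n)}{M_{n-1}(n)}\,a_{n-1}-\sum_{k<j\le n/2}\frac{c_j\,[R(h_{j-1})]_n}{\lambda_{k+1}(n)\cdots\lambda_j(n)}\qquad(0\le k<n).$$

The first term has norm at most $A_0^n$ for some $A_0$. By (2.2), the denominator in the sum has modulus at least $2^{j-k-1}n^2/(4j^2)$. The bound on $R_r$ now shows that $X_n=\sup_k\|h_{k,n}\|$ satisfies (2.4). Thus $\|h_{k,n}\|\le A^n$ for all $k$ and $n$.

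On a fixed small complex ball, all the Hessians $I+H_{h_k}$ are then nonsingular. Since $h_k$ has only levels $n>k$, it tends to zero uniformly there. □

**PROOF of Theorem.** By Proposition 4, after enlarging $A$, the series $h_k$ converges on $\|x\|\le(Ak^\alpha)^{-1}$ and satisfies there

$$\|H_{h_k}(x)\|\le\tfrac12,\qquad\|w(h_k)(x)\|\le\tfrac12(Ak^\alpha)^{k+1}\|x\|^{k+2}.$$

With (2.3) this proves (a). Part (b) is Proposition 6. The upper bound in (1.2) follows from (a), and the explicit example in (c) follows from Propositions 5 and 6.

We pass from this example to almost every $s$ by using polynomial dependence on the parameter, an idea due to Ilyashenko and Pérez-Marco (see [11]). After a rotation and a rescaling of $s$, the perturbed function is $q+h_0+sx_1^{N+2}$. Let $p_k(s)$ be the coefficient of $x_1^{k+3}$ in its polynomial $a_k$.

Levels add in (2.1), so $p_k$ is a polynomial of degree at most $\nu_k=(k+1)/N$. When $\nu_k$ is an integer, the coefficient $b_k$ of $s^{\nu_k}$ is the coefficient of $a_k$ in the example of Proposition 5. There are thus $c_*>0$ and an infinite set $\mathcal K$ of such $k$ on which $|b_k|\ge(c_*k^\alpha)^k$.

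Pólya's theorem [12] (see also [2]) states that a monic polynomial of degree $\nu$ has modulus at most $\varepsilon^\nu$ only on a set of real numbers of measure at most $4\varepsilon$. If the lower bound in (1.2) fails at $s$, then for each $\varepsilon>0$ we have $|p_k(s)/b_k|\le\varepsilon^{\nu_k}$ for all large $k\in\mathcal K$. By Fatou's lemma the set of such $s$ has measure at most $4\varepsilon$, and hence measure zero. For every other $s$, (1.2) holds and (b) excludes convergence. □

## 3. A statistical example

Let $N\ge N_0$ be even. Take a sample $Y=(Y_1,\dots,Y_\nu)$, of any fixed size $\nu\ge1$, from the location family with density proportional to

$$\exp\{-\tfrac12(y-x)^2-(y-x)^{N+2}\}.$$

The log-likelihood $f(x)$ is a polynomial with $f''<0$ everywhere and a unique maximizer $x^*(Y)$.

**COROLLARY.** *With probability one, this log-likelihood satisfies (1.2), and its modification does not converge.*

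**PROOF.** The function $x^*(Y)$ is real-analytic. So the finitely many coefficients of

$$\frac{f(x^*+x)-f(x^*)}{f''(x^*)}=\tfrac12x^2+h_0(x)$$

extend holomorphically in $Y$ to a connected complex neighborhood $\Omega$ of $\mathbb R^\nu$. Omitting those $k$ for which $a_k$ vanishes identically, put

$$u_k(Y)=k^{-1}\log|a_k|-\alpha\log k.$$

These functions are plurisubharmonic on $\Omega$, and by Proposition 4 they are locally uniformly bounded above. At $Y=0$ we have $h_0=x^{N+2}$, so $\limsup u_k(0)>-\infty$ by Proposition 5.

For such a sequence, the upper semicontinuous regularization of $\limsup u_k$ is plurisubharmonic and not identically $-\infty$. By the theorem of Bedford and Taylor it agrees with $\limsup u_k$ outside a pluripolar set [7, Chapters 2 and 4]. Hence $\{\limsup u_k=-\infty\}$ is pluripolar, and it meets $\mathbb R^\nu$ in a set of Lebesgue measure zero. Parts (a) and (b) of the Theorem complete the proof. □

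Some nonquadratic likelihoods do give convergence. For the rate of an exponential distribution we may take $f(x)=\log x-x$, and then $f_1=-(x-1)^2/2=q$ after a single step.

## 4. Discussion

The divergence is a nonlinear effect. If $R$ is dropped from (2.1), level $n$ is amplified by at most $C^n$ before step $n$ removes it, and the sequence converges near $x^*$ for every analytic $f$. The quadratic interaction can be eliminated by the cancellation in Proposition 1. The cubic interaction has a resonance,

$$(1-\xi_0^2)^3=1-(3\xi_0)^2.$$

Near step $n/\xi_0$, three terms of level $n$ feed level $3n$ with the same sign over many consecutive steps. The new term is amplified and later feeds level $9n$. Each tripling multiplies the growth rate per level by $3^\alpha$, and Proposition 3 shows that no other interaction of three or more terms does better.

The situation resembles that of Birkhoff normal forms, where an alternative of the kind in [11] reduces generic divergence to one example, and the main work is to construct the example [9]. In the present problem the example is a polynomial with two terms, and the exponent of divergence is determined exactly.

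Several questions remain. We have not computed $N_0$, and the proof does not cover perturbations of low degree. The lower bound in (1.2) is obtained along a subsequence. Finally, the Theorem concerns the functions $f_k$ and their error constants. It guarantees a ball of convergence of radius proportional to $k^{-\alpha}$ for the iteration $\mathcal N_k$, but it does not determine the full real basin of attraction.
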